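# Limits of Stability for Density Smoothing based on Dirichlet Regularised Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probability measure can be smoothed by minimising a squared Wasserstein fidelity plus a regularisation energy. Burger, Franek and Schönlieb bounded the Bregman distance between two such reconstructions by the first power of the distance $W_2$ between the data. We ask how far this power can be raised for the Dirichlet energy, on a bounded Lipschitz domain in $\mathbb R^d$ and for a sufficiently small but fixed regularisation parameter.

We show that it cannot exceed $1+3/(2d+7)$. Hence a quadratic estimate fails in every dimension, and the first power is the best one valid in all dimensions. For $d=1$ the bound $4/3$ is attained. In the same setting, the optimal Hölder exponent in $W_2$ of a JKO step for the thin film equation is $1/3$ for $d=1$, and in general lies between $1/4$ and $(d+5)/(4d+14)$.

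**AMS Subject Classification:** 49Q22, 65J20, 62G07, 35R35

**Keywords:** Optimal transport, density smoothing, stability estimates, thin film equation, obstacle problem.

## 1 Introduction

A smoothing method should turn a small error in the data, measured weakly, into a small error in the reconstruction, measured strongly. We study this property for the model of Burger, Franek and Schönlieb [2]. It assigns to a probability measure $\nu$ on $\Omega\subset\mathbb R^d$ the probability density solving

$$J_\nu(u)=\tfrac12W_2(\nu,u)^2+\epsilon E(u)\to\min_u. \tag{1.1}$$

For data $\nu_1,\nu_2$ with minimisers $u_1,u_2$ we consider estimates of the form

$$D_E(u_1,u_2):=\langle E'(u_1)-E'(u_2),u_1-u_2\rangle\le C\,W_p(\nu_1,\nu_2)^\alpha . \tag{1.2}$$

Theorem 2.7 of [2] is the case $p=2$, $\alpha=1$. When it is applied to random samples in [2, (2.33)], it is used with $\alpha=2$, the exponent that a Hilbert space fidelity would give. We investigate which exponents are possible for the Dirichlet regularisation of [2],

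$$E(u)=\frac12\int_\Omega|\nabla u|^2\,dx,\qquad D_E(u_1,u_2)=\|\nabla(u_1-u_2)\|_{L^2}^2. \tag{1.3}$$

**State of the art.** For energies that are convex along generalised geodesics [1], the map $\nu\mapsto u$ was shown to be locally $1/2$-Hölder in $W_2$ in [7] and non-expansive in [5]. The proof in [5] also gives (1.2) with $p=\alpha=2$, see Remark 2.4. This covers the entropy and the squared $L^2$-norm on convex domains. It does not cover (1.3), which is not geodesically convex [4].

The closest counterexamples known to us concern transport from a prescribed source density. Kantorovich potentials are $1/2$-Hölder with respect to $W_1$ for non-degenerate sources on convex bodies [6]. An example recalled in [8, Section 5.4] shows that this exponent cannot be improved uniformly in $d$. Letrouit and Mérigot [12] obtained unstable potentials on room-and-passage domains. Letrouit [11, Theorem 1.2] ruled out exponents above $p/(2p+2)$ for transport maps, using a source with infinitely many components. Our one-dimensional example shares his mechanism, in which a slight shift of a light atom redirects its mass across a gap. In (1.1), however, the density cannot be prescribed. It solves a free boundary problem and changes with the data.

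**Optimal exponents.** Let $\Omega$ be a bounded Lipschitz domain and let $\epsilon$ be small and fixed. Denote by $\alpha_p$ the supremum of the exponents for which (1.2) holds for the energy (1.3) and all data, with $C$ allowed to depend on $\Omega,\epsilon,p,\alpha$. We prove

$$1\le\alpha_p\le\frac{d+5}{d+2+3/p},\qquad 1\le p\le\infty,$$

with equality on the right if $d=1$ or $p=1$. Thus the exponent in [2, Theorem 2.7] admits no dimension-free improvement, even if the data error is measured in $W_\infty$.

The examples exploit the fact that minimisers may vanish on open sets. We start from a radial solution whose support consists of a ball and a surrounding shell. A convex set can meet the shell in many small, separate caps. We arrange the transport cells of a cluster of atoms in a chain whose links are these caps, with consecutive links far apart. Tiny displacements of the atoms then add up along the chain and move mass from the shell to the ball.

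**Gradient flows.** Problem (1.1) with (1.3) is one step of the JKO scheme [9] for the thin film equation $\partial_tu=-\nabla\cdot(u\nabla\Delta u)$. Let $\beta$ be the supremum of the Hölder exponents of this step from $W_2$ to $W_2$. Our bounds for $\alpha_p$ and $\beta$ are collected in Table 1.

| Exponent | $d=1$ | $d\ge2$ | $d\to\infty$ |
|---|---|---|---|
| $\alpha_1$ | $1$ | $1$ | $1$ |
| $\alpha_2$ | $4/3$ | in $[1,\,1+\frac3{2d+7}]$ | $1$ |
| $\alpha_\infty$ | $2$ | in $[1,\,1+\frac3{d+2}]$ | $1$ |
| $\beta$ | $1/3$ | in $[\frac14,\,\frac14+\frac3{8d+28}]$ | $1/4$ |

Table 1: Stability exponents of the Dirichlet regularisation for small fixed $\epsilon$.

**Organization of the paper.** Section 2 contains the stability estimates, the main theorem and a criterion for instability. In Section 3 we construct solutions with a vacuum region. Section 4 builds the unstable data and completes the proof.

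## 2 Analysis of the Variational Problem

### 2.1 Preliminaries

Throughout, $\Omega$ is a bounded connected open set with Lipschitz boundary, $E$ is given by (1.3), and $B_r$ is the ball of radius $r$ about the origin. We identify densities with measures and write $\Gamma(\mu,\nu)$ for the set of transport plans. For nonnegative measures of equal mass, not necessarily one, we set $W_p^p(\mu,\nu)=\min_{\Pi\in\Gamma(\mu,\nu)}\int|x-y|^p\,d\Pi$, with the usual modification for $p=\infty$.

The minimum in (1.1) is taken over nonnegative $u\in H^1(\Omega)$ with the same mass as $\nu$. It is attained by the direct method. The minimiser is unique, since $W_2^2(\nu,\cdot)$ is convex and $E$ is strictly convex at fixed mass. For probability densities, Poincaré's inequality gives

$$W_2(u_1,u_2)^2\le C\|u_1-u_2\|_{L^1}\le C'D_E(u_1,u_2)^{1/2}. \tag{2.1}$$

We use two classical facts on the obstacle problem, see [10, Chapters II and IV] and [3]. Let $B$ be a ball and $f\in L^\infty(B)$, and let $u$ minimise $\int_B(\frac12|\nabla v|^2+fv)\,dx$ over $0\le v\in H^1_0(B)$.

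* **(O1)** We have $u\in W^{2,q}(B)$ for all $q<\infty$, with $\Delta u\le f$ and $u(f-\Delta u)=0$ a.e. Moreover, $u\le v$ for every $0\le v\in H^1(B)$ with $\Delta v\le f$.
* **(O2)** If $u(x)>0$ and $f\ge c>0$ on $\overline B(x,r)\subset B$, then $\max_{\overline B(x,r)}u\ge cr^2/(2d)$.

### 2.2 Stability

The first estimate below is essentially [2, Theorem 2.7]. We include a proof because it also yields the second.

**Proposition 2.1.** *Let $u_1,u_2$ be the minimisers for probability measures $\nu_1,\nu_2$ on $\Omega$. Then*

$$\epsilon D_E(u_1,u_2)\le\operatorname{diam}(\Omega)\,W_1(\nu_1,\nu_2).$$

*If $d=1$ and $1\le p\le\infty$, then also $D_E(u_1,u_2)\le C\big(W_p(\nu_1,\nu_2)/\epsilon\big)^{2/(1+1/p)}$.*

*Proof.* Write $D=D_E(u_1,u_2)$. Since $E$ is quadratic and the fidelity is convex, $J_{\nu_i}(v)-J_{\nu_i}(u_i)\ge\epsilon E(v-u_i)$ for admissible $v$. Hence

$$\epsilon D\le J_{\nu_1}(u_2)-J_{\nu_1}(u_1)+J_{\nu_2}(u_1)-J_{\nu_2}(u_2). \tag{2.2}$$

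The energies on the right cancel. Let $X_i\sim u_i$ and $Y_i\sim\nu_i$ be random variables such that each pair $(X_i,Y_i)$ is optimal for $W_2$. Using $(X_2,Y_1)$ and $(X_1,Y_2)$ as competitors, we obtain

$$\epsilon D\le\mathbf E\big[(X_1-X_2)\cdot(Y_1-Y_2)\big].$$

By the gluing lemma [13] we may take $(Y_1,Y_2)$ optimal for $W_1$, which proves the first claim.

For $d=1$ take all four variables to be quantile functions of one uniform variable, so that every pair is optimally coupled. If $p>1$ has conjugate exponent $p'$, then $\mathbf E|X_1-X_2|^{p'}\le C\|u_1-u_2\|_{L^1}\le CD^{1/2}$. Hölder's inequality gives $\epsilon D\le CD^{1/(2p')}W_p(\nu_1,\nu_2)$, which is the second claim. ∎

Our main result is the following.

**Theorem 2.2.** *Let $d\ge1$. There is $\epsilon_0=\epsilon_0(\Omega)>0$ with the following property. For each $0<\epsilon\le\epsilon_0$ there are $c,C>0$ and, along a sequence $t\downarrow0$, probability measures $\nu_1^t,\nu_2^t$ on $\Omega$ such that*

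$$W_p(\nu_1^t,\nu_2^t)\le Ct^{\,d+2+3/p}\qquad\text{for all }1\le p\le\infty,$$

*while the corresponding minimisers satisfy*

$$W_2(u_1^t,u_2^t)^4\ge ct^{\,d+5},\qquad D_E(u_1^t,u_2^t)\ge ct^{\,d+5}.$$

**Corollary 2.3.** *For $0<\epsilon\le\epsilon_0$ and $1\le p\le\infty$,*

$$1\le\alpha_p\le\frac{d+5}{d+2+3/p},\qquad\frac14\le\beta\le\frac{d+5}{4d+14}.$$

*For $d=1$ both upper bounds are attained.*

*Proof.* The upper bounds follow from Theorem 2.2 as $t\to0$. The other assertions follow from Proposition 2.1, (2.1) and $W_1\le W_p$. ∎

**Remark 2.4.** By Proposition 2.1 the minimiser depends continuously on the data. For $p<\infty$ the exponents therefore do not change if the data are restricted to a dense class, such as empirical measures or smooth positive densities.

For energies that are convex along generalised geodesics, the proof of [5, Theorem 3.7] bounds each of the two differences in (2.2) by $\frac12W_2(\nu_1,\nu_2)^2$. This gives the quadratic estimate mentioned in the introduction.

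### 2.3 Formulation of the Perturbed Problem

Until Section 4.3 we set $\epsilon=1$ and do not normalise masses.

**Definition 1.** Let $\phi:\mathbb R^d\to\mathbb R$ be convex, let $\gamma\in\mathbb R$, and put $f=\frac12|x|^2-\gamma-\phi$. We call $(\phi,u)$ an *optimal pair* if $0\le u\in H^2(\mathbb R^d)$ has compact support in $\Omega$ and

$$\Delta u\le f,\qquad u(f-\Delta u)=0\qquad\text{a.e. in }\mathbb R^d.$$

For such a pair define

$$\nu=(\nabla\phi)_\#u,\qquad\Pi_0=(\mathrm{id},\nabla\phi)_\#u,\qquad g(x,y)=\phi(x)+\phi^*(y)-x\cdot y\ge0.$$

The cost $\frac12|x-y|^2$ differs from $f(x)+g(x,y)$ by a function of $y$, and $g=0$ holds $\Pi_0$-a.e. Let $v$ be admissible and $\Pi\in\Gamma(v,\nu)$. An integration by parts gives

$$\int\tfrac12|x-y|^2\,d(\Pi-\Pi_0)+E(v)-E(u)=\int g\,d\Pi+\int(f-\Delta u)v\,dx+E(v-u).$$

The right-hand side is nonnegative, so $u$ is the minimiser for $\nu$.

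Now let $z(x,y)=\xi(y)\cdot x+b(y)$ with bounded Borel functions $\xi,b$. Let $\tilde u$ be the minimiser for the perturbed data $\tilde\nu=(\mathrm{id}+\xi)_\#\nu$. By the gluing lemma, every plan in $\Gamma(v,\tilde\nu)$ is the image of a plan in $\Gamma(v,\nu)$ under $(x,y)\mapsto(x,y+\xi(y))$. Moreover, $\frac12|x-y-\xi(y)|^2$ differs from $\frac12|x-y|^2-z(x,y)$ by a function of $y$. Hence there is $\tilde\Pi\in\Gamma(\tilde u,\nu)$ such that $(\tilde u,\tilde\Pi)$ minimises

$$\mathcal F(v,\Pi)=\int g\,d\Pi+\int(f-\Delta u)v\,dx+E(v-u)-\int z\,d(\Pi-\Pi_0). \tag{2.3}$$

The next lemma adapts the classical augmenting path argument to (2.3). Fix distinct points $y_0,\dots,y_n$ and put

$$C_k=\{x:g(x,y_k)=0\},\qquad z_k=z(\cdot,y_k).$$

Then $\nabla\phi=y_k$ a.e. on the cell $C_k$, and $\nabla\phi\neq y_k$ outside it. Fix also two different smooth probability densities $\chi_\pm$ with compact support in $\Omega$, and set $Q=\int|\nabla(\chi_+-\chi_-)|^2dx$.

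**Lemma 2.5.** *Suppose that $z_0\equiv0$ and $z_n\equiv V>0$, and let $s=V/(2Q)$. Assume the following.*

* **(A1)** *$\chi_-$ is supported in $C_0$, $\chi_+$ is supported in $C_n$, and $u\ge s(\chi_++\chi_-)$.*
* **(A2)** *There are Borel sets $G_k\subset C_k$, $1\le k\le n$, with $\int_{G_k}u\,dx\ge s$ and*
$$\sum_{k=1}^n\sup_{G_k}\big(g(\cdot,y_{k-1})+z_k-z_{k-1}\big)\le V/2.$$
* **(A3)** *There is a bounded Borel function $\zeta$ with $\zeta\ge z(\cdot,y)-g(\cdot,y)$ for $\nu$-a.e. $y$ and*
$$\int\big(\zeta(x)-z(x,\nabla\phi(x))\big)u(x)\,dx\le V^2/(16Q).$$

*Then $w=\tilde u-u$ satisfies*

$$E(w)+\frac{V^2}{16Q}\le\int\zeta w\,dx. \tag{2.4}$$

*Proof.* Let $\rho_k=u\mathbf 1_{G_k}/\int_{G_k}u\,dx$ and $v=u+s(\chi_+-\chi_-)$, and set

$$\Pi=\Pi_0+s\Big(\chi_+\otimes\delta_{y_n}-\chi_-\otimes\delta_{y_0}+\sum_{k=1}^n\rho_k\otimes(\delta_{y_{k-1}}-\delta_{y_k})\Big).$$

By (A1) and (A2) this measure is nonnegative. Its marginals are $v$ and $\nu$. Since $v$ vanishes wherever $u$ does, the second term of (2.3) is zero. Therefore

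$$\mathcal F(\tilde u,\tilde\Pi)\le\mathcal F(v,\Pi)\le-sV+\tfrac12sV+\tfrac12s^2Q=-\frac{V^2}{8Q}.$$

On the other hand, (A3) gives

$$\mathcal F(\tilde u,\tilde\Pi)\ge E(w)-\int\zeta\tilde u\,dx+\int z\,d\Pi_0\ge E(w)-\int\zeta w\,dx-\frac{V^2}{16Q}.$$

Together these inequalities prove (2.4). ∎

## 3 Solutions with a Vacuum Region

In this section and the next, $c$ and $C$ denote positive constants that depend only on $d$, unless stated otherwise. We fix

$$a=\frac1{4\sqrt d},\qquad R=\frac a2,\qquad\kappa=\frac{a^2}4,\qquad\gamma=\frac{dR^2}{2(d+2)}.$$

### 3.1 A Radial Solution

**Lemma 3.1.** *There are $\Lambda>0$, $R_2>1+\kappa$ and a radial function $0\le u_0\in C^{1,1}(\mathbb R^d)$ with*

$$S:=\{u_0>0\}=B_R\cup\{1<|x|<R_2\}$$

*such that the following holds. With $\phi_0=\Lambda(|x|-1-\kappa)_+$ and $f_0=\frac12|x|^2-\gamma-\phi_0$, we have $\Delta u_0=f_0\mathbf 1_S$, and $f_0\ge c_0(1+|x|)$ outside $S$ for some $c_0>0$. Moreover,*

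$$c\operatorname{dist}(x,\partial S)^2\le u_0(x)\le C\operatorname{dist}(x,\partial S)^2\qquad(x\in S). \tag{3.1}$$

*Proof.* On $B_R$ take $u_0=(R^2-|x|^2)^2/(8(d+2))$. This is the $d$-dimensional form of the self-similar profile in [2, Section 3.3], and its Laplacian is $\frac12|x|^2-\gamma$.

For $r\ge1$ let $U$ and $Z$ solve

$$r^{1-d}(r^{d-1}U')'=\tfrac12r^2-\gamma,\qquad r^{1-d}(r^{d-1}Z')'=(r-1-\kappa)_+,$$

with zero value and derivative at $r=1$. The quotient $U/Z$ is positive on $(1+\kappa,\infty)$. It tends to infinity at both ends, because $Z(1+\kappa)=0$ and because $U$ and $Z$ grow like $r^4$ and $r^3$. Let $\Lambda$ be its minimum and $R_2$ its smallest minimiser. Then $U-\Lambda Z$ is positive on $(1,R_2)$ and vanishes together with its derivative at both endpoints. We use it as $u_0$ on the shell and set $u_0=0$ elsewhere.

On $[R,1]$ we have $f_0\ge R^2/(d+2)$. The function $r^{d-1}u_0'$ vanishes at $1$ and $R_2$ and is negative somewhere between them. Its derivative is $r^{d-1}f_0$, so $f_0(r')<0<f_0(r'')$ for some $1<r'<r''<R_2$. Necessarily $r'>1+\kappa$. Since $f_0$ is convex on $[1+\kappa,\infty)$, it is positive on $[r'',\infty)$. As it grows quadratically, the lower bound outside $S$ follows. Finally, (3.1) holds because $f_0>0$ on $\partial S$. ∎

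### 3.2 Nearby Solutions

Put $L=R_2+\Lambda+2$, and assume until Section 4.3 that $\Omega\supset B_L$. All measures constructed below are supported in $B_L$.

**Lemma 3.2.** *There is $\theta=\theta(d)>0$ such that the following holds for small $t>0$. For every convex $h$ with $0\le h\le2\theta t^2(1+|x|)$ there is an optimal pair $(\phi_0+h,u)$, independent of $\Omega$, with*

$$u_0\le u\le u_0+t^2,\qquad\operatorname{supp}u\subset\{\operatorname{dist}(\cdot,S)\le t/4\}. \tag{3.2}$$

*Proof.* Let $u$ solve the obstacle problem in $B_L$ with $f=f_0-h$. The solution for $f_0$ is $u_0$, so (O1) yields

$$u_0\le u\le u_0+\|h\|_{L^\infty(B_L)}\frac{L^2-|x|^2}{2d}\le u_0+C_1\theta t^2,$$

with $C_1=C_1(d)$. Choose $\theta$ so that $C_1\theta<\min\{1,c_0/(64d)\}$. For small $t$ we have $f\ge c_0/2$ on $\mathbb R^d\setminus S$.

Suppose that $u(x)>0$ at a point with $|x|<R_2+1$ and $\operatorname{dist}(x,S)>t/4$. By (O2), $u$ reaches the value $c_0t^2/(64d)$ in $\overline B(x,t/4)$. Since $u_0=0$ there, this contradicts the upper bound.

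In particular $u=0$ for $R_2+t/4<|x|<R_2+1$. Setting $u=0$ outside $B_{R_2+1}$ gives the required pair. ∎

### 3.3 Transport across the Vacuum

**Lemma 3.3.** *Let $u$ be as in Lemma 3.2, and assume the hypotheses of Lemma 2.5 with $\chi_\pm$ independent of $t$. Assume in addition:*

* **(A4)** *$|\zeta|\le2V$, and there is a union $A$ of components of $S$ such that $\zeta=V\mathbf 1_A$ on $\{x\in S:\operatorname{dist}(x,\partial S)>2t\}$.*

*Then $W_2(u,\tilde u)^2\ge cV$ for small $t$. Here $c$ and the threshold for $t$ depend only on $d$, $Q$, and upper bounds for the volume and the Poincaré constant of $\Omega$.*

*Proof.* By (2.4), $E(w)\le2V\|w\|_{L^1}$. Since $w$ has mean zero, it follows that $\|w\|_{L^2}\le CV$.

Let $2t<\eta\le1/4$. Denote the $\eta$-neighbourhoods of $A$ and $\partial S$ by $A_\eta$ and $\Sigma_\eta$, and put $F=\{x\in\Omega:\operatorname{dist}(x,S)\ge\eta\}$. The components of $S$ are at least $7/8$ apart. Hence $\zeta-V\mathbf 1_{A_\eta}$ vanishes outside $\Sigma_\eta\cup F$, and it is bounded by $3V$. Since $u=0$ on $F$, (2.4) implies

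$$\frac V{16Q}\le\int_{A_\eta}w\,dx+3\int_F\tilde u\,dx+3\int_{\Sigma_\eta}|w|\,dx .$$

By (3.2), mass of $u$ that reaches $F$, or that enters $A_\eta$ from outside, travels at least $\eta/2$. Each of the first two integrals is therefore at most $4\eta^{-2}W_2(u,\tilde u)^2$. The third is at most $C\sqrt\eta\,V$. Fixing $\eta$ small enough proves the claim. ∎

## 4 Construction of Unstable Data

We shall verify (A1)–(A4), along a sequence $t\downarrow0$, for perturbations satisfying

$$V\ge ct^{(d+5)/2},\qquad|\xi|\le Ct^{d+2},\qquad\nu(\{\xi\ne0\})\le Ct^3. \tag{4.1}$$

### 4.1 One Dimension

Let $x_1=R-t$ and $x_2=1+t$, and put $G_1=[x_1,R]$ and $G_2=[x_2,x_2+t]$. By (3.1), $\int_{G_k}u_0\,dx\ge c_1t^3$ for some $c_1>0$. Fix $\chi_-$ supported in $(-R/2,R/2)$ and $\chi_+$ supported in $(1+\kappa/2,1+\kappa)$. Set

$$V=2Qc_1t^3,\qquad\delta=\frac V{x_2-x_1},\qquad h=\delta(x-x_1)_++\delta(x-x_2)_+ .$$

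For small $t$, Lemma 3.2 provides an optimal pair $(\phi,u)$ with $\phi=\phi_0+h$. The measure $\nu$ has five atoms, at $-\Lambda,\,0,\,\delta,\,2\delta$ and $\Lambda+2\delta$. Take $n=2$ and $y_k=k\delta$. The cells are

$$C_0=[-1-\kappa,x_1],\qquad C_1=[x_1,x_2],\qquad C_2=[x_2,1+\kappa].$$

Let $z(x,y)$ equal $0$ for $y<\delta$, equal $\delta(x-x_1)$ for $y=\delta$, and equal $V$ for $y>\delta$. Only the middle atom is moved, by the distance $\delta$. Its mass is at most $Ct^3$ by (3.1) and (3.2), so (4.1) holds.

Condition (A1) holds for small $t$, since $u\ge u_0$ and $s=c_1t^3\to0$. The two suprema in (A2) are $2\delta t$ and $0$, so (A2) holds as well. Finally put

$$\zeta=\delta(x-x_1)_+-\delta(x-x_2)_+ .$$

We have $g(x,\delta)\ge\delta(x-x_2)_+$, and $g(x,y)\ge\delta(x_2-x)_+$ for the two atoms $y>\delta$. Together with $g\ge0$ and $\zeta\ge0$, this gives $\zeta\ge z(\cdot,y)-g(\cdot,y)$ for all five atoms. Also $\zeta(x)=z(x,\phi'(x))$ a.e., which proves (A3). Condition (A4) holds with $A=(1,R_2)$.

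### 4.2 Higher Dimensions

Let $d\ge2$ and let $N$ be a large odd integer. Set

$$\lambda=a/N,\qquad t=(\varrho\lambda/3)^2,\qquad n=N^{d-1}-1.$$

The number $\varrho\in(0,1/4]$ will be fixed at the end, and until then the constants do not depend on it. Note that

$$N\le t^{-1/2},\qquad n\,t^{(d-1)/2}\le\varrho. \tag{4.2}$$

#### 4.2.1 The path and the caps

We enumerate $\{0,\dots,N-1\}^{d-1}$ as $\sigma^0,\dots,\sigma^n$ in snake order. This order is defined recursively. The last coordinate runs from $0$ to $N-1$, and the other coordinates follow their snake order forwards on even layers and backwards on odd layers. Consecutive points are lattice neighbours. We have $\sigma^0=0$ and, since $N$ is odd, $\sigma^n=(N-1,\dots,N-1)$.

With the weighted norm $\|\sigma\|=\sum_{i=1}^{d-1}N^{i-1}|\sigma_i|$,

$$|j-k|\le2\|\sigma^j-\sigma^k\|,\qquad\sum_{k=1}^n\|\sigma^k-\sigma^{k-1}\|\le(d-1)N^{d-1}. \tag{4.3}$$

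Indeed, if $i$ is the last coordinate in which $\sigma^j$ and $\sigma^k$ differ, then $|j-k|\le N^{i-1}(|\sigma^j_i-\sigma^k_i|+1)$. The second inequality holds because the path makes at most $N^{d-i}$ steps in direction $i$.

For $x\in\mathbb R^d$ introduce grid coordinates $\hat x_i=(2a-x_i)/\lambda$, $1\le i<d$. For $1\le k\le n$ define $x^k$ by

$$\hat x^k=\tfrac12(\sigma^{k-1}+\sigma^k),\qquad|x^k|=1+t,\qquad(-1)^kx^k_d>0.$$

The first $d-1$ coordinates of $x^k$ lie in $[a,2a]$, so $\frac12\le|x^k_d|\le\frac32$. Further let

$$x^0=\frac{1+\kappa}{\sqrt{d-1}}(1,\dots,1,0),\qquad K=\operatorname{conv}\big(\overline B_{1-t}\cup\{x^0,\dots,x^n\}\big)\subset\overline B_{1+\kappa}.$$

Put $\mathcal B_0=\overline B(x^0,3\sqrt\kappa)$ and, for $k\ge1$,

$$\mathcal B_k=\overline B(x^k,3\sqrt t),\qquad H_k=\mathcal B_k\cap\big\{\big||x|-1\big|\le5t/4\big\}.$$

All these sets lie in $B_2$.

**Lemma 4.1.** *For small $t$ the following statements hold.*

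*(i) A point within distance $t/4$ of both $K$ and $S$ belongs to $B_a\cup\mathcal B_0\cup H_1\cup\dots\cup H_n$.*

*(ii) There is $c_1=c_1(d)>0$ such that, for $1\le k\le n$ and $e\in\{\pm e_1,\dots,\pm e_{d-1}\}$, the integral of $u_0$ over $K\cap\mathcal B_k\cap\{(x-x^k)\cdot e\ge0\}$ is at least $c_1t^{(d+5)/2}$.*

*Proof.* (i) If such a point $x$ is not in $B_a$, then $|x|\ge1-t/4$. Let $\omega=x/|x|$. The support function of $K$ at $\omega$ is at least $|x|-t/4>1-t$. Hence for some $k\ge0$,

$$x^k\cdot\omega\ge|x|-t/4\ge1-t/2.$$

Write $|x^k|=1+\tau$ with $\tau\in\{t,\kappa\}$. Then $|x-\omega|=\big||x|-1\big|\le5\tau/4\le\sqrt\tau$ and $|x^k-\omega|^2\le2\tau+\tau^2+t\le4\tau$. Thus $|x-x^k|\le3\sqrt\tau$.

(ii) Let $\omega=x^k/|x^k|$. The disc $\{(1-2t)\omega+v:v\perp\omega,\ |v|\le\sqrt t\}$ lies in $\overline B_{1-t}$. Taking its convex hull with $x^k$, we see that $K\cap\mathcal B_k$ contains the cylinder

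$$\{r\omega+v:\ 1+t/4\le r\le1+t/2,\ v\perp\omega,\ |v|\le\sqrt t/6\}.$$

The cylinder has volume $ct^{(d+1)/2}$, and $u_0\ge ct^2$ on it. Since $|e\cdot\omega|\le1/2$, the projection $e'$ of $e$ onto $\omega^\perp$ has length at least $1/2$. The points with $v\cdot e'\ge|e'|\sqrt t/12$ make up a fixed fraction of the cylinder. They satisfy $(x-x^k)\cdot e\ge\sqrt t/24-t\ge0$. ∎

#### 4.2.2 The data and their perturbation

Fix $\chi_+$ supported in $B_{R/2}$ and $\chi_-$ supported in

$$\operatorname{conv}(B_{1/2}\cup\{x^0\})\cap\mathcal B_0\cap\{|x|>1\}.$$

This set has nonempty interior and depends only on $d$. Define $V$ and $\delta$ by

$$V=2Qc_1t^{(d+5)/2}=\delta\sum_{k=1}^{n-1}|x^{k+1}_d-x^k_d|.$$

In particular $(n-1)\delta\le V$.

Let $z_0=0$. For $1\le k\le n$ let $z_k$ be the affine function of $x_d$ with $z_k(x^k)=z_{k-1}(x^k)$, whose slope is $(-1)^{k+1}\delta$ if $k<n$ and $0$ if $k=n$. The signs are chosen so that the values $z_k(x^k)$ increase from $0$ to $V$. Consequently

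$$z_n\equiv V,\qquad z_k\le V+\delta(|x|+2),\qquad|z_k-z_{k-1}|\le2\delta|x-x^k|. \tag{4.4}$$

Next define

$$\ell_k(x)=32\delta\sum_{i=1}^{d-1}N^{i-1}\big(2\sigma^k_i\hat x_i-(\sigma^k_i)^2\big),\qquad\ell=\max_k\ell_k,\qquad h=\theta t^2\operatorname{dist}(\cdot,K)+\ell .$$

Since $\ell_0=0$, we have

$$0\le\ell\le C\delta N^d(1+|x|)\le CVN(1+|x|)\le Ct^3(1+|x|).$$

For small $t$, Lemma 3.2 therefore provides an optimal pair $(\phi,u)$ with $\phi=\phi_0+h$.

The slopes $y_k=\nabla\ell_k$ are distinct. We have $\phi\ge\ell_k$, with equality at the point with $\hat x=\sigma^k$ and $x_d=0$. Hence

$$g(\cdot,y_k)=\phi-\ell_k,\qquad C_k=K\cap\{\ell=\ell_k\}.$$

Set $z(\cdot,y_k)=z_k$, and $z(\cdot,y)=0$ for all other $y$. Thus the atoms $y_1,\dots,y_{n-1}$ are moved alternately by $\pm\delta e_d$, and the rest of $\nu$ stays in place. Finally put

$$\bar z=\max_j(z_j+\ell_j-\ell),\qquad\zeta=\big(\bar z-\phi_0-\theta t^2\operatorname{dist}(\cdot,K)\big)_+ .$$

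By construction $\zeta\ge z(\cdot,y)-g(\cdot,y)$ for every $y$. For small $t$ we have $\phi_0\ge\delta(|x|-2)$, so (4.4) gives $\bar z-\phi_0\le V+4\delta\le2V$. It follows that

$$0\le\zeta\le2V,\qquad\zeta(x)=0\quad\text{if }\operatorname{dist}(x,K)\ge r_*:=\frac{2V}{\theta t^2}. \tag{4.5}$$

Here $r_*\le Ct^{3/2}\le t/4$.

The weights $N^{i-1}$ prevent shortcuts between cells that are close in space but far apart along the path. The next lemma makes this precise.

**Lemma 4.2.** *On $\mathcal B_0$ we have $\ell=\ell_0$ and $\bar z=0$. On $B_a$ we have $\ell=\ell_n$ and $\bar z=V$. On $\mathcal B_k$, $k\ge1$, we have $\ell=\max(\ell_{k-1},\ell_k)$ and $\bar z\le\max(z_{k-1},z_k)$.*

*Proof.* Let $|x|\le2$ and $m=\sigma^j-\sigma^l$. Suppose that

$$m_i(\hat x_i-\sigma^l_i)\le|m_i|/4\qquad\text{for all }i. \tag{4.6}$$

Since the $m_i$ are integers, (4.3) and (4.4) give, at $x$,

$$\ell_l-\ell_j=32\delta\sum_iN^{i-1}\big(m_i^2-2m_i(\hat x_i-\sigma^l_i)\big)\ge16\delta\|m\|\ge8\delta|j-l|\ge|z_j-z_l|.$$

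Thus $\ell_j\le\ell_l$ and $z_j+\ell_j-\ell\le z_l$ at $x$. It remains to choose $l$ for each $j$.

On $\mathcal B_0$ we have $x_i\ge4a-3a/2>2a$ for $i<d$. So $\hat x_i\le0$, and (4.6) holds with $l=0$. On $B_a$ we have $\hat x_i\ge N$, and (4.6) holds with $l=n$. In both cases $j=l$ gives the asserted equality for $\bar z$.

On $\mathcal B_k$ we have $|\hat x-\hat x^k|\le\varrho\le1/4$. Choose $l\in\{k-1,k\}$ so that $\sigma^l$ is the point closer to $\sigma^j$. In the direction of the step from $\sigma^{k-1}$ to $\sigma^k$, the left-hand side of (4.6) is nonpositive. In all other directions $|\hat x_i-\sigma_i^l|\le1/4$. ∎

#### 4.2.3 Verification of the hypotheses

*Condition (A1).* By Lemma 4.2, $\chi_-$ is supported in $C_0$ and $\chi_+$ in $C_n$. Their supports are fixed compact subsets of $S$, and $s=c_1t^{(d+5)/2}\to0$. So (A1) holds for small $t$.

*Condition (A2).* Let $G_k=C_k\cap\mathcal B_k=K\cap\mathcal B_k\cap\{\ell_k\ge\ell_{k-1}\}$. If the $k$-th step of the path has direction $i$, then

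$$\ell_k-\ell_{k-1}=\pm64\,\delta\,\|\sigma^k-\sigma^{k-1}\|\,(\hat x_i-\hat x_i^k).$$

Lemma 4.1(ii) therefore gives $\int_{G_k}u\,dx\ge s$. On $G_k$ we have $g(\cdot,y_{k-1})=\ell_k-\ell_{k-1}$. By (4.3) and (4.4), the sum in (A2) is at most

$$64\varrho\delta(d-1)N^{d-1}+6n\delta\sqrt t\le C(\varrho+\sqrt t)V. \tag{4.7}$$

*Condition (A3).* Outside $K$ we have $z(x,\nabla\phi(x))=0$. By (3.2), (4.5) and Lemma 4.1(i), only $B_a$, $\mathcal B_0$ and the sets $H_k$ can contribute to the integral in (A3). By Lemma 4.2 the integrand vanishes a.e. on $B_a$ and $\mathcal B_0$. From (3.1) and (3.2) we obtain

$$u\le Ct^2\ \text{ on }H_k,\qquad\int_{H_k}u\,dx\le Ct^{(d+5)/2}\le CV. \tag{4.8}$$

On $H_k\cap K$, the function $z(x,\nabla\phi(x))$ equals $z_{k-1}(x)$ or $z_k(x)$ a.e., and $\zeta\le\max(0,z_{k-1},z_k)$. Both affine functions are within $3\delta\sqrt t$ of $z_k(x^k)\ge0$. These sets therefore contribute at most $Cn\delta\sqrt t\,V\le C\sqrt t\,V^2$ in total.

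On $H_k\setminus K$ only the layer $0<\operatorname{dist}(\cdot,K)<r_*$ contributes. Each level set of the distance bounds a convex body, so its area inside $\mathcal B_k$ is at most that of $\partial\mathcal B_k$. By the coarea formula the layer has volume at most $Cr_*t^{(d-1)/2}$ in $\mathcal B_k$. By (4.2), (4.5) and (4.8), the total contribution is at most

$$CVt^2r_*\,n\,t^{(d-1)/2}\le C\varrho V^2.$$

Thus the integral in (A3) is at most $C(\varrho+\sqrt t)V^2$. We now fix $\varrho=\varrho(d)$ so small that this bound and (4.7) imply (A3) and (A2) for all large odd $N$.

*Condition (A4).* Take $A=B_R$, where $\zeta=V$. Consider a point of $S$ with $|x|>1+2t$. By Lemma 4.1(i), it either lies in $\mathcal B_0$ or has distance more than $t/4$ from $K$. In both cases $\zeta=0$. The bound on $|\zeta|$ is in (4.5).

*The bounds (4.1).* With $\varrho$ fixed, $n-1\ge ct^{-(d-1)/2}$, so $|\xi|\le\delta\le V/(n-1)\le Ct^{d+2}$. By Lemmas 4.1(i) and 4.2, the mass of $u$ in $C_1,\dots,C_{n-1}$ is carried by the sets $H_k$. It is at most $Cnt^{(d+5)/2}\le Ct^3$, by (4.8) and (4.2).

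### 4.3 Rescaling

*Proof of Theorem 2.2.* In every dimension, (4.1) and Lemma 3.3 give

$$W_p(\nu,\tilde\nu)\le Ct^{d+2+3/p},\qquad W_2(u,\tilde u)^2\ge ct^{(d+5)/2} \tag{4.9}$$

for the problem with parameter $1$ on a domain containing $B_L$. The objects $u,\nu,\tilde\nu$ do not depend on that domain. Their common mass $M$ satisfies $M\ge M_0:=\int u_0\,dx$ and tends to $M_0$ as $t\to0$.

Now let $\Omega$ be arbitrary, and translate it so that $0\in\Omega$. Given $\epsilon$, put $r=(\epsilon/M)^{1/(d+4)}$. If $\epsilon\le\epsilon_0(\Omega)$, then $r^{-1}\Omega\supset B_L$. Let $T$ be the push-forward under $x\mapsto rx$, followed by division by $M$. For data $\mu$ and admissible $v$ of mass $M$ on $r^{-1}\Omega$,

$$\tfrac12W_2(T\mu,Tv)^2+\epsilon E(Tv)=\frac{r^2}M\Big(\tfrac12W_2(\mu,v)^2+E(v)\Big).$$

Hence $\nu_1^t=T\nu$ and $\nu_2^t=T\tilde\nu$ are probability measures on $\Omega$ with minimisers $Tu$ and $T\tilde u$.

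For fixed $\epsilon$, both $r$ and $M$ converge to positive limits. The volumes and Poincaré constants of $r^{-1}\Omega$ are therefore bounded, and (4.9) carries over with constants independent of $t$. This proves the first two estimates of the theorem. The estimate for $D_E$ follows from (2.1). ∎

## 5 Conclusions

For a small fixed regularisation parameter, Dirichlet regularised optimal transport satisfies no quadratic stability estimate in $W_2$, even on a ball. The linear estimate of [2] can be improved to the exponent $4/3$ in one dimension, and no further. In dimension $d$ its exponent can be raised by at most $3/(2d+7)$. The loss occurs arbitrarily close to a fixed radial solution with a smooth free boundary.

For $d\ge2$ we have not determined the exact values of $\beta$ or of $\alpha_p$ with $p>1$. Our examples concern worst-case perturbations, so they do not settle the averaged estimate [2, (2.33)] for independent samples. They show that it cannot be obtained from the corresponding deterministic inequality.

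## References

[1] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, Basel, 2005.

[2] M. Burger, M. Franek, C.-B. Schönlieb, *Density estimation and smoothing based on regularised optimal transport*, preprint, March 2011. Published as *Regularized regression and density estimation based on optimal transport*, Appl. Math. Res. Express (2012), 209–253. Numbering refers to the preprint.

[3] L. A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl. 4 (1998), 383–402.

[4] J. A. Carrillo, D. Slepčev, *Example of a displacement convex functional of first order*, Calc. Var. Partial Differential Equations 36 (2009), 547–564.

[5] S. Cherf, F. Coudreuse, S. Farinelli, S. Di Marino, E. Naldi, F. Santambrogio, *Contractivity of Wasserstein proximal operators under convexity along generalized geodesics*, arXiv:2612.21134, 2026.

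[6] A. Delalande, Q. Mérigot, *Quantitative stability of optimal transport maps under variations of the target measure*, Duke Math. J. 172 (2023), 3321–3357.

[7] S. Di Marino, S. Farinelli, E. Naldi, *On the stability of proximal operators in Wasserstein spaces under different notions of convexity*, arXiv:2607.08209, 2026.

[8] B.-X. Han, Z.-N. Zhu, *Stability of Kantorovich potentials via heat kernel regularization*, arXiv:2609.39213, 2026.

[9] R. Jordan, D. Kinderlehrer, F. Otto, *The variational formulation of the Fokker–Planck equation*, SIAM J. Math. Anal. 29 (1998), 1–17.

[10] D. Kinderlehrer, G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[11] C. Letrouit, *Unstable optimal transport maps*, arXiv:2510.13265, 2025.

[12] C. Letrouit, Q. Mérigot, *Gluing methods for quantitative stability of optimal transport maps*, arXiv:2411.04908, 2024.

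[13] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, Providence, 2003.
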